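\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Locally independent multiple SLE]{Limit Shape and a Universal Edge Law for Locally Independent Multiple SLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ locally independent $\mathrm{SLE}_\kappa$, that is, the multiple Loewner chain driven by Dyson Brownian motion with $\beta=4/\kappa$. For every $\kappa>0$ and every initial configuration, the hull lies within Hausdorff distance $N^{-1/4+\eps}$ of an explicit set, with overwhelming probability. For a point source this set is a half-disc, the rate improves to $N^{-1/3+\eps}$, and the exponent $1/3$ is optimal. If the right edge of the limit hull is separated from the starting points, then the evolution near that edge, magnified by $N^{1/3}$, converges to a Loewner chain driven by the Airy$_\beta$ line ensemble. The rightmost point of the hull then has a universal limit law $\chi_\beta$, with $\log\Prob(\chi_\beta>K)\sim-\beta K^3/12$. The commuting normalization $\beta=8/\kappa$ is not treated.
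\end{abstract}

\maketitle

\section{Introduction and main results}

Schramm--Loewner Evolution (SLE) describes a planar curve through a Brownian motion on the boundary of the domain \cite{Schramm}. When several curves grow at once, their driving points repel each other like the eigenvalues of a random matrix \cite{Cardy}. It is therefore natural to ask whether the universal laws of random matrix theory can be seen in the shape of a hull made of many curves. This question was raised by Hotta and Katori \cite{HK}.

Fix $\kappa,\beta>0$ and real numbers $x_1\ge\dots\ge x_N$. Dyson Brownian motion (DBM) is the ordered solution of
\begin{equation}\label{eq:dbm}
d\lambda_j=\sqrt{\frac{\kappa}{N}}\,dB_j+\frac{\beta\kappa}{2N}\sum_{k\ne j}\frac{dt}{\lambda_j-\lambda_k},\qquad\lambda_j(0)=x_j .
\end{equation}
It exists for all $\beta>0$, also when particles collide or start together \cite{CL}. It drives the Loewner equation
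\begin{equation}\label{eq:loewner}
\partial_tg_t(z)=M_t(g_t(z)),\qquad g_0(z)=z,\qquad M_t(w)=\frac2N\sum_{j=1}^N\frac1{w-\lambda_j(t)} .
\end{equation}
Let $T_z$ be the lifetime of the solution started from $z\in\CC$, with $T_{x_j}=0$. The hull is the compact set $K_t=\{z\in\overline\HH:T_z\le t\}$, and $g_t$ maps $\HH\setminus K_t$ conformally onto $\HH$.

Two relations between $\beta$ and $\kappa$ have a geometric meaning. For $\beta=8/\kappa$ one obtains the commuting multiple SLE, see \cite{HL,KK}. For $\beta=4/\kappa$ each driving point is merely carried along by the growth of the other curves. Each curve is then, infinitesimally, an ordinary $\mathrm{SLE}_\kappa$ in the complement of all the curves. This is the model of the first version of \cite{Cardy}, and Healey and Lawler \cite{HL} call it \emph{locally independent SLE}. Its zero-noise version is geodesic Laplacian growth \cite{CM} with equal rates.

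For $\beta=8/\kappa$, del Monaco and Schlei\ss inger \cite{dMS} proved that $g_t$ has a limit as $N\to\infty$, and Hotta and Katori \cite{HK} computed the limit hull of a point source. Campbell, Luh and Margarint \cite{CLM} brought local laws into the subject. They obtained the rate $N^{-1/3+\eps}$ on compact sets away from the hull, for $\beta=1,2$ and a point source, and they asked for estimates that reach the hull. Fluctuations have been studied numerically in \cite{KM}.

Both normalizations occur in \cite{CLM}. The Burgers equation used there is that of $\beta=8/\kappa$. The displayed equation for the driver is, up to a misprinted sign, \eqref{eq:dbm} with $\beta=4/\kappa$. Here we take the second model, and \emph{we assume $\beta=4/\kappa$ from now on}. We control it up to the hull for all initial data, and we identify its fluctuations at the edge.

Define
\[
S_0(z)=\frac2N\sum_j\frac1{|z-x_j|^2},\qquad F_t(z)=z+tM_0(z),\qquad\Lambda_t=\{z\in\overline\HH:tS_0(z)\ge1\},
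\]
where $\Lambda_t$ is understood to contain the points $x_j$. An event holds \emph{with overwhelming probability} if its complement has probability $O_p(N^{-p})$ for every $p$.

\begin{theorem}\label{thm:shape}
Let $\kappa,\eps>0$ and $\beta=4/\kappa$. The following statements hold with overwhelming probability, uniformly in $T>0$ and in the initial configuration.
\begin{enumerate}
\item[(i)] For all $t\le T$ and all $z\in K_t\cup\Lambda_t$,
\[
\dist(z,K_t)+\dist(z,\Lambda_t)\le N^\eps\min\Big\{\frac{\sqrt T}{N^{1/4}},\ \frac{T^2}{N(\Im z)^3}\Big\}.
\]
\item[(ii)] Given $\rho\in[\sqrt TN^{-1/4+\eps},\sqrt T]$, we have $|g_t(z)-F_t(z)|\le N^\eps T/(N\rho)$ for all $t\le T$ and all $z\in\HH$ with $\dist(z,\Lambda_t)\ge\rho$.
\item[(iii)] If all $x_j=0$, then for all $t\le T$ the Hausdorff distance between $K_t$ and the half-disc $\Lambda_t$ of radius $\sqrt{2t}$ is at most $\sqrt TN^{-1/3+\eps}$.
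\end{enumerate}
\end{theorem}

Thus the hull is located to within $N^{-1+\eps}$ away from the real axis. Our second result describes the much larger fluctuations at the corner where it meets the axis.

We first define the limit. Let $A_1(s)\ge A_2(s)\ge\cdots$, $s\in\RR$, be the Airy$_\beta$ line ensemble \cite{GXZ,HZ}, normalized as in \cite{HZ}. It is stationary, and $A_1(0)$ has the Tracy--Widom$_\beta$ law. Let $Y_s$ be its renormalized Stieltjes transform: the Nevanlinna function with representing measure $\sum_j\delta_{A_j(s)}$ and with $Y_s(iy)-\sqrt{iy}\to0$ as $y\to\infty$. For $s\le t$ and $w\in\HH$ solve
\[
\partial_s\Phi_{s,t}(w)=-Y_s(\Phi_{s,t}(w)),\qquad\Phi_{t,t}(w)=w,
\]
and set
\begin{equation}\label{eq:limit}
f_t(w)=\lim_{n\to\infty}\Big(-n+2\sqrt{\Phi_{-n,t}(w)}\Big),\qquad\chi_\beta=\sup\{\Re Z:Z\in\HH\setminus f_0(\HH)\},
\end{equation}
where $n$ runs through the integers. We call $(f_t)$ the \emph{Airy$_\beta$--Loewner chain}. Far from the origin, the domain $f_t(\HH)$ looks like the quadrant $\{\Re Z>t,\ \Im Z>0\}$.

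Next we define the scaling. Fix $T>0$ and let $z_*$ be the rightmost point of $\Lambda_T$, that is, the largest real root of $TS_0(z)=1$. Put
\begin{gather*}
r=\big(2NM_0''(z_*)\big)^{-1/3},\qquad\ell=2TM_0''(z_*)r^2,\qquad\vartheta=T^2M_0''(z_*)r,\\
e(s)=F_T(z_*)+M_0(z_*)\vartheta s-\ell s^2/4,\qquad
f^N_s(w)=\frac{g_{T+\vartheta s}^{-1}(e(s)+\ell w)-z_*}{r}.
\end{gather*}

\begin{theorem}\label{thm:edge}
Let $\kappa>0$ and $\beta=4/\kappa$. Almost surely the limit \eqref{eq:limit} exists for all $t$ and $w$, and each $f_t$ is univalent. Fix $T>0$, and take any sequence of initial configurations with
\begin{equation}\label{eq:regular}
\inf_N\,(z_*-x_1)>0 .
\end{equation}
Then $r\asymp N^{-1/3}$, and jointly in distribution,
\[
f^N\to f\ \text{ locally uniformly on }\RR\times\HH,\qquad\chi^N:=\frac{\max_{z\in K_T}\Re z-z_*}{r}\to\chi_\beta .
\]
The random variable $\chi_\beta$ is finite and nonnegative, and
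\begin{equation}\label{eq:tail}
\log\Prob(\chi_\beta>K)=-(1+o(1))\,\frac{\beta K^3}{12},\qquad K\to\infty .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:regular} holds, for example, for equally spaced points in a fixed interval, and whenever a fixed positive fraction of the particles starts from $x_1$. For a point source the theorem reads
\[
N^{1/3}\Big(\max_{z\in K_T}\Re z-\sqrt{2T}\Big)\to\sqrt{T/2}\;\chi_\beta .
\]
So the exponent $1/3$ in Theorem \ref{thm:shape}(iii) cannot be improved. By \eqref{eq:tail}, $\chi_\beta$ is not a Tracy--Widom variable. The exponent $1/4$ corresponds to the merging of two components of $\Lambda_t$. We do not prove that it is optimal.
\end{remark}

\begin{remark}
The set $\Lambda_t$ is familiar in free probability. Its complement is Biane's subordination domain \cite{Biane}. Together with its mirror image, $\Lambda_t$ supports the Brown measure of $\operatorname{diag}(x_j)$ plus a free circular element of variance $2t$ \cite{HoZ}. In this sense the hull fills out the spectrum of a deformed Ginibre matrix.
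\end{remark}

The starting point of the proofs is that, for $\beta=4/\kappa$, the Loewner flow is the characteristic flow of DBM, so $M_t(g_t(z))$ is nearly conserved. Von Soosten and Warzel \cite{vSW} used these random characteristics to prove local laws. Deterministic characteristics, and moving barriers that exclude outliers, are used in \cite{HuL,AdH,AgH}. We combine these ideas with the Koebe theorem, which turns the distance from the hull into a distance from the particles. The result is a scale-free estimate, which can be iterated down to the edge scale with no loss in $N$. The limiting driver is then identified by the characterization theorem of Huang and Zhang \cite{HZ}. We claim no novelty for the edge convergence of the particles themselves; see \cite{LY,HXX}. That convergence alone does not determine the hull, which depends on the whole past of the driver.

Section \ref{sec:complement} contains the basic estimate, and Section \ref{sec:shape} proves Theorem \ref{thm:shape}. Section \ref{sec:local} establishes the local law at the edge, and Section \ref{sec:edge} proves Theorem \ref{thm:edge}. The deterministic facts about $\Lambda_t$ are in the Appendix. Constants $c,C>0$ depend only on $\kappa$, and in Sections \ref{sec:local} and \ref{sec:edge} also on $T$ and the infimum in \eqref{eq:regular}.

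\section{Subsets of the complement of the hull}\label{sec:complement}

\subsection{Tools}

We say that $z$ is \emph{alive} at time $t$ if $T_z>t$. The set of such $z\in\CC$ is open and symmetric about $\RR$, and $g_t$ is univalent on it.

Since $\partial_t(\Im g_t)^2\ge-4$, the hull $K_t$ has height at most $2\sqrt t$. Moreover,
\begin{equation}\label{eq:connected}
\text{every component of $K_t$ contains one of the points $x_j$.}
\end{equation}
Indeed, $\HH\setminus K_t$ is simply connected, so every component meets $\RR$. If a real point $x$ is hit by $\lambda_j$, then all points between $x$ and $x_j$ have died by that time, because the real flow preserves order.

For $z\in\overline\HH$ and $t<T_z$ write $w_t=g_t(z)$ and
\begin{gather*}
\mu_t=M_t(w_t),\qquad d_t=\min_j|w_t-\lambda_j|,\qquad S_t=\frac2N\sum_j|w_t-\lambda_j|^{-2},\\
J_t=\exp\Big(-\int_0^tS_s\,ds\Big),\qquad D_t=J_tS_t=-\partial_tJ_t,\qquad b_t=\frac{J_t}{Nd_t^2}\le\frac{D_t}2 .
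\end{gather*}
The Loewner equation gives $\Im w_t=J_t\Im z$ and $|g_t'(z)|\ge J_t$. The image of the set of living points contains no particle. Hence, by the Koebe one-quarter theorem,
\begin{equation}\label{eq:koebe}
d_t\ge J_t\max\Big\{\Im z,\ \tfrac14\dist(z,K_t)\Big\}.
\end{equation}

\begin{lemma}\label{lem:ito}
The drift of $\mu_t$ is at most $CS_t/(Nd_t)$ in modulus, and its real and imaginary parts have quadratic variation rate at most $CS_t/(Nd_t)^2$. The corresponding bounds for $D_t$ are $CS_tb_t$ and $CS_tb_t^2$.
\end{lemma}

\begin{proof}
By symmetrization,
\[
\sum_{j\ne k}\frac1{(w-\lambda_j)^2(\lambda_j-\lambda_k)}=\sum_{j\ne k}\frac1{(w-\lambda_j)^2(w-\lambda_k)} .
\]
Since $\beta\kappa/2=2$, this cancels the off-diagonal terms produced by the motion of $w_t$. It\^o's formula leaves
\[
d\mu_t=\frac{2\sqrt\kappa}{N^{3/2}}\sum_j\frac{dB_j}{(w_t-\lambda_j)^2}+\frac{2(\kappa-2)}{N^2}\sum_j\frac{dt}{(w_t-\lambda_j)^3},
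\]
which gives the bounds for $\mu_t$. For $z\in\HH$ we have $D_t=-\Im\mu_t/\Im z$, and we use $|\Im(w-\lambda)^{-p}|\le p\,\Im w\,|w-\lambda|^{-p-1}$. For real $z$, let $\Im z\to0$.
\end{proof}

\subsection{Concentration along one trajectory}

For $t,\rho>0$ and $0<\delta\le1/2$ put
\[
j_s=1-(1-\delta)\frac st,\qquad L=\log\frac1\delta,\qquad\Xi=\frac{N\rho^2\delta}{t},\qquad\eta=\frac{c\rho\delta^4}{\Xi}.
\]
The parameter $\Xi$ is invariant under Brownian scaling. The probability bounds below depend on $N$ only through $\Xi$.

\begin{lemma}\label{lem:point}
Let $z\in\overline\HH$ satisfy $tS_0(z)\le1-\delta$, and let $\sigma=\inf\{s:d_s<\rho J_s\}$. Let $C\le u\le\Xi/L$. With probability at least $1-CLe^{-cu^2}$, the following holds for all $s\le\sigma\wedge t$. We have
\begin{equation}\label{eq:J}
|J_s-(1-sS_0(z))|\le\delta/4,\qquad D_s\le2/t,
\end{equation}
and every $z'$ with $|z'-z|\le\eta$ is alive and satisfies
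\begin{equation}\label{eq:flow}
|M_s(g_s(z'))-M_0(z')|\le\frac{u}{N\rho j_s},\qquad|g_s(z')-F_s(z')|\le\frac{2utL}{N\rho}.
\end{equation}
\end{lemma}

\begin{proof}
By scaling we take $t=1$. Use the clock $v=\log(1/j_s)$, for which $ds\le2j_s\,dv$. Let $\omega=L-v$, so that $j_s=\delta e^\omega$.

Stop at $\sigma$, and also when $|D_s-D_0|$ first reaches $e^{-\omega}/(8L)$. Until then \eqref{eq:J} holds, because $\int e^{-\omega}ds\le2\delta L$. Consequently
\begin{equation}\label{eq:clock}
J_s\ge j_s/2,\qquad S_s\,ds=D_s\,ds/J_s\le8\,dv .
\end{equation}
Before $\sigma$ this gives $b_s\le2e^{-\omega}/\Xi$. By Lemma \ref{lem:ito}, the drift of $D$ accumulated up to time $s$ is at most $Ce^{-\omega}/\Xi$, and its quadratic variation is at most $Ce^{-2\omega}/\Xi^2$. Apply the exponential martingale inequality once for each unit interval of $\omega$. It shows that the second stopping rule is triggered with probability at most $CL\exp(-c\Xi^2/L^2)$.

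In the same way, $d_s\ge\rho j_s/2$ bounds the accumulated drift of $\mu$ by $C/(N\rho j_s)$, and its quadratic variation by $C/(N\rho j_s)^2$. So $|\mu_s-\mu_0|\le u/(2N\rho j_s)$ for all $s\le\sigma\wedge 1$, except with probability $CLe^{-cu^2}$.

It remains to pass to nearby points. This step uses only $D_s\le2$ and $J_s\ge\delta/2$. These bounds give $d_s^2\ge2J_s/(ND_s)\ge\rho^2\delta^2/(2\Xi)$. Let $\Delta_s=g_s(z')-g_s(z)$. While $|\Delta_s|\le d_s/2$ we have $|\partial_s\Delta_s|\le2S_s|\Delta_s|$, and so
\[
|\Delta_s|\le\eta J_s^{-2}\le4\eta\delta^{-2}<d_s/2
\]
if the constant in $\eta$ is small. Thus $z'$ stays alive, and $|M_s(g_s(z'))-\mu_s|\le32\eta\delta^{-3}\le1/(N\rho)$. This proves the first bound in \eqref{eq:flow}. The second follows by integration.
\end{proof}

\subsection{Extension to sets}

We now remove the stopping time $\sigma$.

\begin{proposition}\label{prop:set}
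Let $U\subset\overline\HH$ lie in a disc of radius $\rho$. Assume one of the following:
\begin{enumerate}
\item[(a)] $tS_0\le1-\delta$ on the closed $\rho$-neighbourhood of $U$;
\item[(b)] $tS_0\le1-\delta$ and $\Im z\ge\rho$ on $U$.
\end{enumerate}
Let $C\le u\le\Xi^{1/4}L^{-3/2}$. With probability at least $1-C(\Xi/\delta)^Ce^{-cu^2}$, the set $U$ is disjoint from $K_t$, and \eqref{eq:flow} holds for all $z'\in U$ and $s\le t$.
\end{proposition}

\begin{proof}
In case (b), \eqref{eq:koebe} shows that $\sigma$ never occurs. Apply Lemma \ref{lem:point} to an $\eta$-net of $U$.

In case (a), take $t=1$ and $z_0\in U$. It suffices to show that $K_1$ avoids the disc $B(z_0,\rho/2)$. Indeed, \eqref{eq:koebe} then gives $d_s\ge\rho J_s/16$ on $B(z_0,\rho/4)$. We apply Lemma \ref{lem:point} on a net, with $\rho/16$ and $u/16$, and cover $U$ by a bounded number of such discs.

Let $\mathcal B_s$ be the closed disc about $z_0$ with the shrinking radius $\rho(1-v/(2L))$. Let $\sigma'$ be the first time at which $K_s$ meets $\mathcal B_s$. For $z\in\HH\cap\mathcal B_0$, let $s_z\le1$ be the last time at which $z\in\mathcal B_s$, and now put $\omega=v(s_z)-v(s)$. For $s<\sigma'\wedge s_z$ we have
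\[
\dist(z,K_s)\ge\frac{\rho\omega}{2L},\qquad j_s\ge\delta e^\omega .
\]
As before, stop when $|D_s-D_0|$ reaches $e^{-\omega}/(8L)$. Until then $D_s\le2$ and \eqref{eq:clock} holds, since $\int e^{-\omega}ds\le2Lj_{s_z}$. From $b_s\le D_s/2$ and \eqref{eq:koebe} we obtain
\[
b_s\le C\min\{1,\ a^2\omega^{-2}e^{-\omega}\},\qquad a=L/\sqrt\Xi .
\]
So the accumulated drift of $D$ is at most $Cae^{-\omega}$, and its quadratic variation is at most $Cae^{-2\omega}$. The stopping rule is therefore triggered by time $\sigma'\wedge s_z$ with probability at most
\[
CL\exp\big(-c/(aL^2)\big)\le CLe^{-cu^2}.
\]

Suppose that it is triggered at no point of a grid of mesh $\eta/10$ in $\HH\cap\mathcal B_0$. If $\sigma'\le1$, compactness gives a point $z'\in K_{\sigma'}\cap\mathcal B_{\sigma'}$. There is a grid point $z\in\mathcal B_{\sigma'}$ within $\eta$ of $z'$. It has $s_z\ge\sigma'$, so $D_s\le2$ and $J_s\ge\delta/2$ up to time $\sigma'$. By the last step of the previous proof, $z'$ is alive at time $\sigma'$. This is a contradiction, so $\sigma'>1$.
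\end{proof}

\section{Proof of Theorem \ref{thm:shape}}\label{sec:shape}

Write $\tau(z)=1/S_0(z)$, so that $\Lambda_t=\{\tau\le t\}$ and $\Im F_t(z)=(1-t/\tau(z))\Im z$. We may assume that $\eps$ is small, and in (i) and (iii) we may lose a fixed multiple of $\eps$ in the exponents. Put $\rho_0=\sqrt TN^{-1/4+\eps}$ and $t_k=kT/N^2$.

We apply Proposition \ref{prop:set} with $u=N^{\eps/2}$. In every application $\Xi\ge cN^{3\eps}$, and $\Xi/\delta$ is at most a power of $N$. All the points considered lie within $C\sqrt T$ of some $x_j$. Hence polynomially many applications suffice, and their conclusions hold together with overwhelming probability.

\emph{The hull is not too large.} Let $\rho$ be as in (ii). By Lemma \ref{lem:geometry}(i), the level set $\{\dist(\cdot,\Lambda_{t_k})=\rho/2\}$ satisfies (a) at time $t_k$, with radius $\rho/4$ and $\delta=c\rho^2/T$. Here $\Xi\ge cN\rho^4/T^2$. So the level set avoids $K_{t_k}$, and \eqref{eq:flow} holds on it.

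By \eqref{eq:connected}, $K_{t_k}$ then avoids the whole region $\{\dist(\cdot,\Lambda_{t_k})\ge\rho/2\}$. For $s\le t_k$, the function $g_s-F_s$ is analytic on the union of this region and its mirror image, and it vanishes at infinity. The maximum principle extends the bound on $g_s-F_s$ to the region. By Lemma \ref{lem:geometry}(i), the set $\Lambda_{t_k}$ lies within $C\sqrt T/N$ of $\Lambda_{t_{k-1}}$. This proves (ii). Taking $\rho=\rho_0$ shows that $K_t$ lies within $\rho_0$ of $\Lambda_t$.

For heights $y\in[\rho_0,2\sqrt T]$ put $\rho(y)=N^{4\eps}T^2/(Ny^3)$, so that $\rho(y)\le y$. Consider a point $z$ at height $y$ with $\tau(z)\ge t_k+y\rho(y)/4$. It satisfies (b) at time $t_k$, with radius $y$ and $\delta=cy\rho(y)/T$, and $\Xi\ge cN^{4\eps}$. Treating dyadic ranges of $y$ separately, we find that no such point lies in $K_{t_k}$. So if $z\in K_t$ has height $y$ and $t_{k-1}<t\le t_k$, Lemma \ref{lem:geometry}(ii) gives
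\[
\tau(z-i\rho(y))\le\tau(z)-y\rho(y)/2\le t_k-y\rho(y)/4\le t .
\]
Thus $\dist(z,\Lambda_t)\le\rho(y)$.

\emph{The hull is not too small.} Let $z_1\in\Lambda_T$ have height $y\ge\rho_0$. Write
\[
\rho=\rho(y),\qquad z_2=z_1+i\rho/2,\qquad s=\tau(z_1)-\frac{y\rho}{100},\qquad\delta=\frac{y\rho}{100\,\tau(z_1)} .
\]
By Lemma \ref{lem:geometry}(ii), we have $\tau(z_1)\ge y^2/2$ and $\tau(z_2)\ge\tau(z_1)+y\rho/2$. It follows that
\[
\Im F_s(z_1)=y\delta,\qquad\Im F_s(z_2)\ge25y\delta .
\]
Both points satisfy (b) at time $s$ with radius $y$, and $\Xi\ge cN^{4\eps}$. The error for $g_s$ in \eqref{eq:flow} is $2uLy\delta/\Xi=o(y\delta)$. Therefore $\Im g_s(z_2)>3\Im g_s(z_1)$. By Harnack's inequality, the positive harmonic function $\Im g_s$ cannot be defined on all of $B(z_1,\rho)$. So $\dist(z_1,K_{\tau(z_1)})\le\rho$.

Cover $\Lambda_T\cap\{\Im z\ge\rho_0\}$ by polynomially many compact subsets, of diameter at most $\rho(y)/10$ at height $y$. Apply the above to a minimizer of $\tau$ in each of them. This gives $\dist(z,K_t)\le C\rho(\Im z)$ for all $t\le T$ and all $z\in\Lambda_t$ of height at least $\rho_0$. For lower points of $\Lambda_t$, Lemma \ref{lem:geometry}(iii) now gives $\dist(z,K_t)\le C\rho_0$. This completes (i).

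\emph{The point source.} Here $\tau(z)=|z|^2/2$. Take $\rho=\sqrt TN^{-1/3+\eps}$. In the level set argument we may take $\delta=c\rho/\sqrt T$, so that $\Xi\ge cN^{3\eps}$. In the Harnack argument, let $z_1\in\Lambda_T$ have height at least $\rho$, and take
\[
z_2=z_1+\frac{\rho z_1}{2|z_1|},\qquad s=\tau(z_1)-\frac{|z_1|\rho}{100},\qquad\delta=\frac{\rho}{50|z_1|}.
\]
The same inequalities for $\Im F_s$ hold, and again $\Xi\ge cN^{3\eps}$. This proves (iii). \qed

\section{Local law at the edge}\label{sec:local}

\subsection{The rescaled equations}

Assume \eqref{eq:regular}. Then the derivatives of $M_0$ are bounded near $z_*$, and $M_0''(z_*)\ge c$ by Jensen's inequality. So $r\asymp\vartheta\asymp N^{-1/3}$ and $\ell\asymp N^{-2/3}$. The scales were chosen so that
\begin{equation}\label{eq:scales}
\frac{2\vartheta}{N\ell^2}=1,\qquad\frac{\vartheta r}{T\ell}=\frac12,\qquad\frac{TM_0''(z_*)r^2}{2\ell}=\frac14 .
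\end{equation}
Define
\begin{gather*}
A^N_j(s)=\frac{\lambda_j(T+\vartheta s)-e(s)}\ell,\qquad G^N_s(Z)=\frac{g_{T+\vartheta s}(z_*+rZ)-e(s)}\ell,\\
Y^N_s(w)=\sum_j\frac1{A^N_j(s)-w}+\frac\vartheta\ell M_0(z_*)-\frac s2 .
\end{gather*}
In this section we drop the superscript $N$. We extend $f_s$ as the inverse of $G_s$ on all living points.

The Loewner equation becomes $\partial_sG_s=-Y_s(G_s)$. It\^o's formula gives, exactly for each $N$,
\begin{equation}\label{eq:sde}
dY_s=d\mathcal M_s+\Big(\frac{2-\beta}{2\beta}Y_s''+Y_sY_s'-\frac12\Big)ds,
\end{equation}
where $\mathcal M$ is a martingale with $\mathcal M(\bar w)=\overline{\mathcal M(w)}$ and
\begin{equation}\label{eq:bracket}
d\langle\mathcal M(w),\mathcal M(w')\rangle_s=\frac2\beta\,\partial_w\partial_{w'}\frac{Y_s(w)-Y_s(w')}{w-w'}\,ds .
\end{equation}

By the Markov property, Lemma \ref{lem:point} and Proposition \ref{prop:set} apply to the flow restarted at a time $s_0$ and run for a time $h$. In the new variables $tS_0$ becomes $hS$, where $S(w)=\sum_j|w-A_j(s_0)|^{-2}$, and $\Xi=2\rho^2\delta/h$. For the trajectory $w(\cdot)$ started from $w$, and for $0\le h'\le h$, the conclusion \eqref{eq:flow} reads
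\begin{equation}\label{eq:restart}
\begin{aligned}
Y_{s_0+h'}(w(h'))&=Y_{s_0}(w)-h'/2+O\big(u/(\rho\delta)\big),\\
w(h')&=w-h'Y_{s_0}(w)+h'^2/4+O(uhL/\rho).
\end{aligned}
\end{equation}

Let $H=N^{1/30}$. The next estimate has no loss in $N$.

\begin{proposition}\label{prop:local}
Let $|s|\le H$ and $R\ge1$. With probability at least $1-Ce^{-R^c}$, the following holds for all $\zeta\in\CC$ with $R\le|\zeta|\le H/20$ and $\Re\zeta\ge1/|\zeta|$. The point $\zeta^2/4$ is the image under $G_s$ of a living point, and
\begin{equation}\label{eq:local}
\Big|Y_s\Big(\frac{\zeta^2}4\Big)-\frac\zeta2\Big|\le\frac{C|\zeta|^{-1/3}}{\Re\zeta},\qquad
\Big|f_s\Big(\frac{\zeta^2}4\Big)-s-\zeta\Big|\le\frac C{|\zeta|}.
\end{equation}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:local}}

By \eqref{eq:restart}, the quantities $Y_s^2-w$ and $f_s-s-2Y_s$ are nearly constant along the flow. We propagate bounds on them from large scales to small ones.

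Let $W_h=\{\zeta^2/4:|\zeta-h|\le h/2\}$. Let $\mathcal P(s,h)$ be the event that $W_h$ consists of images of points alive at time $s$, and that on $W_h$
\[
\Re Y_s>0,\qquad|Y_s^2-w|\le h^{-1/3},\qquad|f_s-s-2Y_s|\le h^{-1}.
\]

\emph{The largest scale.} Let $H\le h\le8H$ and $|s|\le20H$. For $|Z-s-h|\le2h/3$, Taylor's formula gives
\[
(T+\vartheta s)\,S_0(z_*+rZ)=1-TM_0''(z_*)\,r\,\Re(Z-s)+O(r^2h^2).
\]
So Proposition \ref{prop:set}(a) applies, from the original time zero, to the points with $|Z-s-h|\le3h/5$. The parameters are $\rho\asymp\delta\asymp rh$, $\Xi\asymp h^3$ and $u=h^{1/10}$. Expand $M_0$ and $F_t$ at $z_*$, using $M_0'(z_*)=-1/T$ and \eqref{eq:scales}. We get
\begin{align*}
Y_s(G_s(Z))&=(Z-s)/2+O(rh^2+uh^{-2}),\\
G_s(Z)&=(Z-s)^2/4+O(rh^3+uh^{-1}\log N).
\end{align*}
Here $rh^3=O(h^{-7})$. By Rouch\'e's theorem, $\mathcal P(s,h)$ holds with probability at least $1-Ce^{-h^c}$.

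\emph{The inductive step.} Let $h$ exceed a large constant, and condition on a past for which $\mathcal P(s-h,h)$ holds. On $W_h$ we have $Y_{s-h}(w)=\sqrt w+O(h^{-4/3})$, and the error is real on the real axis. Write $w=(h+Z)^2/4$. Since $S(w)=\Im Y_{s-h}(w)/\Im w$, Cauchy's estimate gives, for $|Z|\le h/3$,
\begin{equation}\label{eq:S}
hS(w)=\frac h{h+\Re Z}+O(h^{-7/3}),\qquad f_{s-h}(w)=Z+O(h^{-1}).
\end{equation}

Restart the flow at time $s-h$ from the points with
\[
h/25\le|Z|\le h/4,\qquad\Re Z\ge1/(2h).
\]
Those with $\Re Z\ge h/100$ satisfy (a). The others satisfy (b), up to complex conjugation. In both cases $\rho\asymp h^2$ and $\delta\asymp\Re Z/h$, so $\Xi\ge ch$. Take $u=h^{1/10}$, and treat dyadic ranges of $\Re Z$ separately. With probability at least $1-Ce^{-h^c}$, all these points are alive at time $s$. By \eqref{eq:restart}, their images $w'$ satisfy
\[
w'=\frac{Z^2}4+O(h^{-1/3}),\qquad Y_s(w')=\frac Z2+O\Big(h^{-4/3}+\frac u{h\Re Z}\Big),\qquad f_s(w')=Z+O(h^{-1}).
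\]
Let $h/20\le|\zeta|\le h/5$ and $\Re\zeta\ge1/h$. By Rouch\'e's theorem, $w'=\zeta^2/4$ for some $Z=\zeta+O(h^{-4/3})$. This proves \eqref{eq:local} for such $\zeta$.

This range contains the disc $|\zeta-h/8|\le h/16$, on which $\delta\asymp1$. There \eqref{eq:restart} gives
\[
|Y_s(w')^2-w'|\le h^{-1/3}+Cu/h,\qquad|f_s(w')-s-2Y_s(w')|\le h^{-1}+Cu/h^2 .
\]
For large $h$ these bounds are at most $(h/8)^{-1/3}$ and $(h/8)^{-1}$. So $\mathcal P(s,h/8)$ holds as well.

\emph{Conclusion.} Given $h\le H$, apply the step along the chain
\[
\cdots\Rightarrow\mathcal P(s-73h,64h)\Rightarrow\mathcal P(s-9h,8h)\Rightarrow\mathcal P(s-h,h),
\]
starting from a scale in $[H,8H]$. All the times involved lie in $[-20H,20H]$. The failure probabilities add up to at most $Ce^{-h^c}$. One more step gives \eqref{eq:local} for $h/20\le|\zeta|\le h/5$. A union bound over dyadic $h\ge R$ finishes the proof. \qed

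\section{Proof of Theorem \ref{thm:edge}}\label{sec:edge}

We use the following result. A Nevanlinna function is \emph{particle-generated} if its representing measure is a locally finite sum of unit masses.

\begin{theorem}[{Huang--Zhang \cite[Theorem 1.15]{HZ}}]\label{thm:HZ}
Let $(Y_s)_{s\in\RR}$ be a process of particle-generated Nevanlinna functions, continuous for locally uniform convergence, that satisfies \eqref{eq:sde} and \eqref{eq:bracket}. Suppose that there are $\mathfrak d>0$, times $s_k\to-\infty$ and a tight family $(C_k)$ with the following property. All poles of $Y_{s_k}$ are at most $C_k$, and
\[
|Y_{s_k}(w)-\sqrt w|\le C_k\frac{(\Im\sqrt w)^{1-\mathfrak d}}{\Im w}\qquad\text{whenever }\Im w\ge C_k\sqrt{\Re w\vee0}+1 .
\]
Then the poles of $Y$ have the law of the Airy$_\beta$ line ensemble.
\end{theorem}

\subsection{Convergence of the maps}

Let $R^N_s$ be the infimum of those $R\ge1$ for which the conclusion of Proposition \ref{prop:local} holds at time $s$.

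Fix an integer $n$. For large $y$, with probability close to one, we have $Y^N_n(iy)=\sqrt{iy}+O(1)$. Apply Proposition \ref{prop:set}(b) to the point $iy$ over $[n,n+1]$. It gives a trajectory that stays in a compact subset of $\HH$, and along which $Y^N_s$ is bounded. A Nevanlinna function that is bounded at one point is bounded on compact sets, together with its derivatives. So the drift in \eqref{eq:sde} and the brackets \eqref{eq:bracket} are locally bounded in probability, and the processes $Y^N$ are tight. The univalent maps $f^N_n$ are tight by \eqref{eq:local}.

Pass to a subsequence. Realize it on one probability space so that, almost surely, $Y^N\to Y$, $f^N_n\to f_n$ and $R^N_n\to R_n$ for all integers $n$. Then $\Prob(R_n>R)\le Ce^{-R^c}$, and \eqref{eq:local} holds in the limit for $|\zeta|>R_n$. In particular, $f_n$ is not constant, so it is univalent.

The limit $Y$ satisfies \eqref{eq:sde} and \eqref{eq:bracket}, by localization. Its martingale part is square integrable, because Proposition \ref{prop:local} and Harnack's inequality bound the moments of $\Im Y_s(i)$ uniformly in $s$. The representing measures converge vaguely, locally uniformly in time, and they are integer valued. This has three consequences: each $Y_s$ is particle-generated; the poles move continuously; and
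\begin{equation}\label{eq:offpoles}
Y^N\to Y\ \text{ locally uniformly on }\{(s,w)\in\RR\times\CC:w\text{ is not a pole of }Y_s\}.
\end{equation}

We check the remaining hypothesis of Theorem \ref{thm:HZ} at negative integer times. The function $Y_n$ has no pole beyond $R_n^2/4$. If $\Im w\ge1$ and $\zeta=2\sqrt w$, then $\Re\zeta\,\Im\zeta=2\Im w\ge2$. So for $|\zeta|>R_n$, \eqref{eq:local} gives
\[
|Y_n(w)-\sqrt w|\le C(\Im\sqrt w)^{2/3}/\Im w .
\]
For $|\zeta|\le R_n$, the same bound holds with a constant depending only on $R_n$, by Harnack's inequality. Theorem \ref{thm:HZ} therefore applies with $\mathfrak d=1/3$. For each fixed $s$ we also have $Y_s(iy)-\sqrt{iy}\to0$, so $Y_s$ is determined by its poles. Hence $Y$ is the process described in the introduction.

The backward flows $\Phi^N_{s,t}$ and $\Phi_{s,t}$ are defined on all of $\HH$, since by the Schwarz--Pick lemma they do not increase hyperbolic distances. We have $\Phi^N\to\Phi$ locally uniformly. Thus $f^N_t=f^N_n\circ\Phi^N_{n,t}$ converges, locally uniformly in $(t,w)$, to the univalent map $f_t=f_n\circ\Phi_{n,t}$. Here $n\le t$ is any integer.

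We claim that this limit is given by \eqref{eq:limit}. Let $Z=f_t(w)$. By the Borel--Cantelli lemma, $R_{-n}\le n/2$ for all large $n$. By \eqref{eq:local} and Rouch\'e's theorem, we have $f_{-n}(\zeta_n^2/4)=Z$ for some $\zeta_n=Z+n+O(1/n)$. Since $Z\in\HH$, reflection symmetry forces $\zeta_n^2/4\in\HH$. By univalence, $\Phi_{-n,t}(w)=\zeta_n^2/4$, and \eqref{eq:limit} follows. So the limit does not depend on the subsequence or on the initial data.

\subsection{Convergence of the rightmost point}

We stay on the same probability space. Write $\chi=\chi_\beta$, $G_s=f_s^{-1}$ and $Q_X=\{Z\in\HH:\Re Z>X\}$. By \eqref{eq:local} and Rouch\'e's theorem,
\begin{equation}\label{eq:far}
\text{every $Z$ with $CR^N_0\le|Z|\le H/40$ and $\Re Z\ge C/|Z|$ is alive at $s=0$.}
\end{equation}
The analogous statement for $f_0$ gives $\chi\le CR_0<\infty$.

Suppose that $Q_X\subset f_0(\HH)$. Then $\psi(w)=G_0(X+2\sqrt w)$ is a Nevanlinna function, and $\psi(w)=w+X\sqrt w+O(1)$ along the imaginary axis. The Nevanlinna representation gives $\Im(\psi(w)-w)\ge0$, so $X\ge0$. Hence $\chi\ge0$.

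If $\chi^N\le X$ along a subsequence, then $Q_X\subset f^N_0(\HH)$ along it. Since $Q_X$ meets $f_0(\HH)$, the Carath\'eodory kernel theorem gives $Q_X\subset f_0(\HH)$. Thus $\liminf\chi^N\ge\chi$.

For the opposite bound, fix a rational $X>\chi$. By \eqref{eq:connected}, it suffices to show that the half-line $\{X+iy:y\ge0\}$ is alive at $s=0$, outside an event whose probability tends to zero.

Consider first the part $y\ge H/50$. Only the points $z=z_*+rX+iry$ of height at most $2\sqrt T$ matter. They satisfy $TS_0(z)\le TS_0(z_*+rX)\le1-crX$. So Proposition \ref{prop:set}(b) applies with $\rho=rH/50$ and $\Xi\asymp XH^2$, and they are alive with overwhelming probability. Heights between a large constant and $H/50$ are covered by \eqref{eq:far}. Compact ranges of positive heights are covered by kernel convergence.

It remains to treat a neighbourhood of the real point $X$, where kernel convergence would not detect a thin spike along the axis. For $s\le0$ the map $G_s$ extends by reflection to a univalent map on $\{\Re Z>\chi\}$, which depends continuously on $s$. We claim that $Y_s$ has no pole in $G_s((\chi,\infty))$.

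Otherwise, by continuity, there are a compact interval $I\subset(\chi,\infty)$ and times $s_1<s_2\le0$ such that $Y_s$ has a pole in the image under $G_s$ of the middle third of $I$, for all $s\in[s_1,s_2]$. The Loewner equation gives
\[
\int_I\Im\big(G_{s_1}-G_{s_2}\big)(x+iy)\,dx=\int_{s_1}^{s_2}\!\int_I\Im Y_s(G_s(x+iy))\,dx\,ds .
\]
As $y\downarrow0$ the left side tends to zero. The right side stays bounded below, because the pole contributes a Poisson kernel. This proves the claim.

So $s\mapsto G_s(X)$ solves the Loewner equation and avoids the poles for $s\le0$. For a large $n$, \eqref{eq:local} and Vitali's theorem show that $G^N_{-n}\to G_{-n}$ in a complex neighbourhood of $X$. Now use \eqref{eq:offpoles} and continuous dependence on $[-n,0]$. For large $N$, a fixed neighbourhood of $X$ is alive at $s=0$. This proves that $\chi^N\to\chi$ in probability.

All particles lie to the left of $G^N_s(X)$, which converges. Hence no particle escapes to $+\infty$, and $A^N_1(s)\to A_1(s)$ for each $s\le0$.

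\subsection{The tail}

We use the Tracy--Widom tail of Ram\'irez, Rider and Vir\'ag \cite[Theorem 1.3]{RRV}:
\begin{equation}\label{eq:TW}
\log\Prob(A_1(0)>a)=-(1+o(1))\tfrac23\beta a^{3/2},\qquad a\to\infty .
\end{equation}
At $a=K^2/4$ the exponent equals $\beta K^3/12$.

Fix a small $\eps>0$. Constants may now depend on $\eps$, and we let $N\to\infty$ before $K\to\infty$. Call an event \emph{negligible} if its probability is at most $Ce^{-cK^4}$. Take $h=K^p$, with $p$ so large that the failure of $\mathcal P(-h,h)$, and each event $\{R^N_s>\sqrt h\}$, is negligible.

Restart the flow at time $-h$ from $w=(h+Z)^2/4$, where $K\le\Re Z\le2K$ and $0\le\Im Z\le h/5$. By \eqref{eq:S}, Lemma \ref{lem:point} applies with
\[
\delta=K/(2h),\qquad\rho=\eps^2Kh,\qquad\Xi=\eps^4K^3,\qquad u=K^2 .
\]
Outside a negligible event, the following holds at all times $s\le0$ up to the first time that $d_s<\rho J_s$:
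\begin{equation}\label{eq:parabola}
w_s=(Z-s)^2/4+O(K\log K),\qquad J_s\le3(K-s)/h .
\end{equation}
Here $w_s$, $d_s$ and $J_s$ refer to the restarted flow in the rescaled variables.

\emph{Lower bound.} Take $Z=(1+\eps)K$, and suppose that $\chi^N\le K$. By \eqref{eq:S}, the disc of radius $\eps Kh/8$ about $w$ is alive at time $0$. So \eqref{eq:koebe} gives $d_s\ge\rho J_s$ throughout. The real trajectory $w_s$ lies to the right of all the particles. Hence \eqref{eq:parabola} gives $A^N_1(0)\le(1+2\eps)^2K^2/4$. Letting $N\to\infty$, we obtain
\begin{equation}\label{eq:lower}
\Prob(\chi\ge K)\ge\Prob\big(A_1(0)>(1+2\eps)^2K^2/4\big)-Ce^{-cK^4}.
\end{equation}

\emph{Upper bound.} Let $m=(1-\eps)^2K^2/4$, and suppose that $A^N_1\le m$ on $[-h,0]$. Take $\Re Z=K$. Every point of $(-\infty,m]$ has the form $\xi^2/4$ with $0\le\Re\xi\le(1-\eps)K$. Factoring the difference of squares gives
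\[
\dist\big((Z-s)^2/4,\,(-\infty,m]\big)\ge\eps K(K-s)/4 .
\]
Together with \eqref{eq:parabola}, this shows that $d_s>\rho J_s$ persists until time $0$.

Apply this on an $\eta$-net, whose size is polynomial in $K$. Outside a negligible event, the whole arc $\{\Re Z=K,\ 0\le\Im Z\le h/5\}$ survives the restarted flow. By \eqref{eq:S}, its image under $f^N_{-h}$ is a living arc that starts on $\RR$ and stays within $O(1/h)$ of the line $\Re Z=K$. It can be continued vertically upwards through living points, by \eqref{eq:far} and the estimate at large heights in the previous subsection. So \eqref{eq:connected} gives $\chi^N\le K+1$.

Finally we bound the probability that $A_1^N$ exceeds $m$ on $[-h,0]$. Divide this interval into steps of length $h^{-q}$. Suppose that at the start $s$ of a step we have $A^N_1(s)\le m-3$ and $R^N_s\le\sqrt h$. By Harnack's inequality, $S$ and $|Y^N_s|$ are then at most $h^C$ on the disc of radius $1$ about $m-1$. For $q$ large, apply Proposition \ref{prop:set}(a) with $\rho=1$, $\delta=1/2$ and $u=h$. Outside a negligible event, the point $m-1$ survives the step and moves by at most $1$. So $A^N_1\le m$ during the step.

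A union bound over the steps, and the stationarity of $A_1$, give
\begin{equation}\label{eq:upper}
\Prob(\chi>K+1)\le K^C\,\Prob(A_1(0)\ge m-3)+Ce^{-cK^4}.
\end{equation}
Combining \eqref{eq:TW}, \eqref{eq:lower} and \eqref{eq:upper}, and letting $\eps\to0$, proves \eqref{eq:tail}. \qed

\appendix

\section{Geometry of the limit hull}

Recall that $\tau=1/S_0$. Note that every point of $\Lambda_t$ lies within $\sqrt{2t}$ of some $x_j$.

\begin{lemma}\label{lem:geometry}
For every initial configuration, the following statements hold.
\begin{enumerate}
\item[(i)] If $z\in\overline\HH$ and $\dist(z,\Lambda_t)\ge\rho$, then $tS_0(z)\le1-\min\{1/2,\rho^2/(8t)\}$. Moreover, $\Lambda_{t+h}$ lies within $C\sqrt h$ of $\Lambda_t$.
\item[(ii)] The function $y\mapsto\tau(a+iy)-y^2/2$ is nondecreasing on $[0,\infty)$, for each real $a$.
\item[(iii)] Let $z\in\Lambda_t$ with $\Im z\le\rho$. Then within distance $13\rho$ of $z$ there is either a point $x_j$, or a point of $\Lambda_t$ at height $\rho$.
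\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Jensen's inequality, $\Delta S_0=\frac8N\sum_j|z-x_j|^{-4}\ge2S_0^2$. Also, $S_0^2$ is subharmonic away from the points $x_j$. By symmetry, $S_0\le1/t$ on the whole disc $B(z,\rho)$. Green's formula on this disc gives
\[
1/t\ge S_0(z)+\rho^2S_0(z)^2/2,
\]
which implies the first claim. If $z\in\Lambda_{t+h}$, then $tS_0(z)\ge1-h/t$. This gives the second claim when $h<t/2$. When $h\ge t/2$, the point $z$ is within $\sqrt{6h}$ of some $x_j$.

(ii) Increasing $y^2$ by $k$ replaces each $\alpha_j=|z-x_j|^{-2}$ by $\alpha_j/(1+k\alpha_j)$. This is a concave function of $\alpha_j$, and the mean of the $\alpha_j$ is $S_0/2$. By Jensen's inequality, $\tau$ increases by at least $k/2$.

(iii) Let $a=\Re z$, so that $S_0(a)\ge1/t$. Suppose that no $x_j$ is within $12\rho$ of $a$. On $[a-6\rho,a+6\rho]$, the function $S_0''=\frac{12}N\sum_j|\cdot-x_j|^{-4}$ then varies by a factor of at most $81$. Choose $a'=a\pm6\rho$ so that $(a'-a)S_0'(a)\ge0$. Then
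\[
S_0(a'+i\rho)\ge S_0(a')-\tfrac16\rho^2S_0''(a')\ge S_0(a)+\big(\tfrac29-\tfrac16\big)\rho^2S_0''(a')\ge1/t .\qedhere
\]
\end{proof}

\end{document}
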